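# A SHORT ANALYSIS OF STOCHASTIC CONTROLLED AVERAGING FOR DISTRIBUTED AND FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ISCA is a federated learning algorithm that combines local updates, partial participation, and control variables. Its main convergence theorem asserts the same nonconvex rate as SCAFFOLD under arbitrary data heterogeneity. We show that this theorem is false as stated, even with optimally tuned constant stepsizes, and we give a short proof of its corrected form. The proof consists of three scalar inequalities and one substitution, with no Lyapunov function. It yields the full asserted rate, with a better dependence on client participation, in every parameter regime where that rate can hold. If the last gradient of each round is averaged over as many samples as there are local steps, the asserted rate holds for all parameters. The same proof covers SCAFFOLD.

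## 1 INTRODUCTION

In distributed and federated learning, a server trains a model on data held by $N$ clients. In each of $T$ rounds, $S$ clients are sampled, and each takes $K$ stochastic gradient steps. When the clients hold different data, their local models drift apart. SCAFFOLD (Karimireddy et al., 2020) counters this drift with stored gradient estimates, called control variables. ISCA (Anonymous, n.d., henceforth "the ISCA paper") is a variant in which a client stores a stochastic gradient taken at its final local model.

Theorem 1 of the ISCA paper asserts that
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|^2\lesssim\sqrt{\frac{LR\sigma^2}{SKT}}+\frac{LR}{T}\Big(\frac NS\Big)^{2/3},\tag{1}
$$
where $L$ is the smoothness constant, $\sigma^2$ bounds the gradient noise, and $R$ measures the initial error. The argument given there uses ten lemmas and a five-term Lyapunov function. This leads to the following question:

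*When does the rate (1) hold, and how little is needed to prove it?*

The statement needs two corrections. The first concerns the stepsizes. The original hypotheses bound them only from above, so they allow the iterates to stay arbitrarily close to $x^0$. We therefore read (1) as a claim about suitably chosen stepsizes. The second correction is more serious. An ISCA control variable is a *single* stochastic gradient, reused in all $K$ local steps. Under partial participation its noise does not average out, and no constant stepsizes recover the factor $K$ in (1).

### 1.1 MAIN RESULTS AND CONTRIBUTIONS

Let $B\in\{1,\dots,K\}$ be the number of samples in the last gradient of a round, so that the original ISCA has $B=1$. Define
$$
K_\star:=\min\Big\{K,\ \frac{B}{1-S/N}\Big\},\qquad\text{with }K_\star:=K\text{ if }S=N.
$$

- **A short proof.** Theorem 1 proves (1) with $K_\star$ in place of $K$, and with the smaller factor $\max\{1,N^{2/3}/S\}$ in place of $(N/S)^{2/3}$. We measure all errors in one norm that averages over the whole run. The client drift bound is then just the triangle inequality, and no recursion has to be unrolled.
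- **The correction is necessary.** Theorem 2 gives a matching lower bound on the noise term for all $N,S,K,B$ and all constant stepsizes. Hence the original ISCA satisfies (1) exactly when $K(1-S/N)=\mathcal O(1)$.
- **The full rate for all parameters.** Taking $B=K$ gives $K_\star=K$. This less than doubles the number of gradient evaluations and adds no communication.

Table 1: Nonconvex guarantees under partial participation, up to numeric constants.

| Algorithm and analysis | Leading noise term | Coefficient of $LR/T$ |
|---|---|---|
| SCAFFOLD (Karimireddy et al., 2020) | $\sqrt{LR\sigma^2/(SKT)}$ | $(N/S)^{2/3}$ |
| Uncompressed SCALLION (Huang et al., 2024) | $\sqrt{LR\sigma^2/(SKT)}$ | $N/S$ |
| SCAFFOLD with momentum (Cheng et al., 2024) | $\sqrt{LR\sigma^2/(SKT)}$ | $1+N^{2/3}/S$ |
| ISCA (Theorem 1) | $\sqrt{LR\sigma^2/(SK_\star T)}$, sharp | $1+N^{2/3}/S$ |
| ISCA with $B=K$, and SCAFFOLD (Theorem 1, Remark 1) | $\sqrt{LR\sigma^2/(SKT)}$ | $1+N^{2/3}/S$ |

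### 1.2 RELATED WORK

The closest earlier argument is the nonconvex analysis of SCAFFOLD (Karimireddy et al., 2020, Appendix E.2). It bounds the server variance, the control lag, and the client drift in each round, and then combines them into a weighted one-round progress inequality. We control the same sources of error, but we average over time first, so there are no weights to find.

The exponent $2/3$ comes from the analysis of nonconvex SAGA by Reddi et al. (2016), who also obtain the minibatch factor $N^{2/3}/S$. From them we take the idea of tracking the distance to the point where a gradient was stored, and of using unbiasedness in the resulting cross term. Their algorithm refreshes its memory with a second, independent sample. ISCA uses one sample for both purposes, and Lemma 3 handles this dependence in one line. Cheng et al. (2024) obtain $1+N^{2/3}/S$ in the federated setting by adding momentum. Zhu et al. (2026) give a short high-probability analysis of SAGA through bounded delays, but its stepsize is of order $1/(LN)$ up to logarithms, so it does not give the exponent $2/3$.

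Closing a loop of inequalities between norms of whole sequences is the classical small-gain method, which Nedić et al. (2017) used for gradient tracking. Assigning virtual local runs to inactive clients is also standard; see, e.g., Wang et al. (2026). No result of these papers is used in our proofs.

## 2 PROBLEM SETUP

The goal is to find a stationary point of
$$
f(x):=\frac1N\sum_{i=1}^Nf_i(x),\qquad f_i(x):=\mathbb E_{\xi\sim\mathcal D_i}[F_i(x;\xi)].
$$
We fix any $R>0$ with $f(x^0)-\inf f\le R$. The assumptions are those of the ISCA paper, and they place no restriction on heterogeneity.

**Assumption 1** (Smoothness). *Every $\nabla f_i$ is $L$-Lipschitz.*

**Assumption 2** (Gradient noise). *For all $i$ and $x$, we have $\mathbb E[\nabla F_i(x;\xi)]=\nabla f_i(x)$ and $\mathbb E\|\nabla F_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2$. All data samples and client sets are drawn independently.*

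**Notation.** We write $[N]=\{1,\dots,N\}$, use $\|\cdot\|$ for the Euclidean norm, and let $\lesssim$ hide numeric constants.

## 3 ISCA AND ITS CONVERGENCE RATE

### 3.1 REVIEW OF ISCA

---
**Algorithm 1** ISCA with final batch size $B$ (the original method is $B=1$)

Set $u_i^0=\nabla f_i(x^0)$ and $v^0=\nabla f(x^0)$. For $t=0,\dots,T-1$:

1. Draw a uniformly random set $\mathcal S^t\subseteq[N]$ of size $S$.
2. Each $i\in\mathcal S^t$ sets $(y_i^{t,0},u_i^{t,0},v_i^{t,0})=(x^t,u_i^t,v^t)$. For $k=0,\dots,K-1$, it computes $g_i^{t,k}=\nabla F_i(y_i^{t,k};\xi_i^{t,k})$ and sets
$$
v_i^{t,k+1}=v_i^{t,k}+g_i^{t,k}-u_i^{t,k},\qquad y_i^{t,k+1}=y_i^{t,k}-\alpha_{\rm in}v_i^{t,k+1},\qquad u_i^{t,k+1}=g_i^{t,k}.
$$
3. Each $i\in\mathcal S^t$ computes the mean $g_i^{t,K}$ of $B$ fresh stochastic gradients at $y_i^{t,K}$. It sets $v_i^{t,K+1}=v_i^{t,K}+g_i^{t,K}-u_i^{t,K}$ and $u_i^{t+1}=g_i^{t,K}$. Inactive clients keep $u_i^{t+1}=u_i^t$.
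4. The server sets
$$
x^{t+1}=x^t+\frac{\alpha_{\rm out}}S\sum_{i\in\mathcal S^t}(y_i^{t,K}-x^t),\qquad v^{t+1}=v^t+\frac1N\sum_{i\in\mathcal S^t}(v_i^{t,K+1}-v^t).
$$
---

### 3.2 REFORMULATION OF ISCA

Step 2 leaves $v_i^{t,k}-u_i^{t,k}$ unchanged, so this difference always equals $v^t-u_i^t$. Hence $v_i^{t,K+1}-v^t=u_i^{t+1}-u_i^t$, and induction gives $v^t=\frac1N\sum_iu_i^t$. With $\alpha:=\alpha_{\rm in}\alpha_{\rm out}K$, the model updates become
$$
\begin{aligned}
y_i^{t,k+1}&=y_i^{t,k}-\alpha_{\rm in}d_i^{t,k},&\qquad d_i^{t,k}&:=g_i^{t,k}-u_i^t+v^t,\\
x^{t+1}&=x^t-\alpha d^t,&d^t&:=\frac1{SK}\sum_{i\in\mathcal S^t}\sum_{k<K}d_i^{t,k}.
\end{aligned}\tag{2}
$$
These are also the model updates of SCAFFOLD. The two methods differ only in the value that an active client stores as $u_i^{t+1}$.

### 3.3 CONVERGENCE OF ISCA

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $B\in[K]$, and let the positive stepsizes satisfy*
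$$
\alpha\le\bar\alpha:=\frac1{150L}\min\Big\{1,\frac S{N^{2/3}}\Big\},\qquad(\alpha_{\rm in}KL)^2\le\frac{\alpha LB}{SK_\star}.\tag{3}
$$
*Then for every $T\ge1$, Algorithm 1 satisfies*
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|^2\le\frac{4R}{\alpha T}+\frac{180\,\alpha L\sigma^2}{SK_\star}.\tag{4}
$$
*In particular, the choice $\alpha=\min\{\bar\alpha,\sqrt{SK_\star R/(L\sigma^2T)}\}$ gives*
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|^2\le184\sqrt{\frac{LR\sigma^2}{SK_\star T}}+\frac{600LR}T\max\Big\{1,\frac{N^{2/3}}S\Big\}.\tag{5}
$$

The proof is in Appendices A and B. For any $\alpha$, the second condition in (3) is met by taking $\alpha_{\rm in}$ small enough and $\alpha_{\rm out}=\alpha/(\alpha_{\rm in}K)$. It replaces the condition $144(\alpha_{\rm in}KL)^2\le\alpha$ of the ISCA paper, and Appendix D shows that the added factor $1/S$ is needed for (4).

**Recovering the rate (1).** Since $\max\{1,N^{2/3}/S\}\le(N/S)^{2/3}$, the bound (5) implies (1) whenever $K_\star\gtrsim K$ or $\sigma=0$. For the original ISCA, this includes full participation, any bounded number of local steps, and exact gradients. For $B=K$, it includes all $N,S,K,T$. The original ISCA also satisfies (1) for all parameters if the constant $R$ is enlarged by the factor $\max\{1,K(1-S/N)\}$.

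## 4 SHARPNESS OF THE RATE

The loss from $K$ to $K_\star$ already occurs for identical quadratic clients.

**Theorem 2.** *In one dimension, let $F_i(x;\xi)=x^2/2+\xi x$ for all $i$, with $\xi$ uniform on $\{-1,1\}$, and let $x^0=1$. Thus $L=\sigma=1$ and $R=1/2$. For all $N,S,K,B$, all $\alpha_{\rm in},\alpha_{\rm out}>0$, and all $T\ge8N/S$, Algorithm 1 satisfies*
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|^2\ge\frac1{10\sqrt{SK_\star T}}.
$$

The proof is in Appendix C.

**A counterexample to (1).** Take $B=1$, $N=2$, $S=1$, and $K=T\ge16$. The initial conditions do not depend on $T$, so the right side of (1) is $\mathcal O(1/T)$. The left side is at least $1/(10\sqrt{2T})$ for every pair of stepsizes. More generally, letting $T\to\infty$ in Theorem 2 shows that the constant in (1) must be at least of order $\sqrt{K/K_\star}$.

**An error in the original argument.** Inequality (10) of the ISCA paper bounds the noise in $\frac1N\sum_i\mathbb E\|g_i^{t,K}-\nabla f_i(x^t)\|^2$ by $2\sigma^2/N$. This is an average of variances, not the variance of an average, and it can equal $\sigma^2$.

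## 5 CONCLUSION

After averaging over the whole run, the convergence of ISCA and SCAFFOLD follows from three scalar inequalities. The resulting noise term for ISCA is sharp. Under partial participation, a full speedup in $K$ requires control variables that average enough samples, and a final batch of size $K$ suffices.

## REFERENCES

Anonymous. Improved stochastic controlled averaging for distributed and federated learning. Manuscript, n.d.

Z. Cheng, X. Huang, P. Wu, and K. Yuan. Momentum benefits non-IID federated learning simply and provably. *ICLR*, 2024.

X. Huang, P. Li, and X. Li. Stochastic controlled averaging for federated learning with communication compression. *ICLR*, 2024.

S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020. arXiv:1910.06378.

A. Nedić, A. Olshevsky, and W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM Journal on Optimization*, 27(4), 2017.

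S. J. Reddi, S. Sra, B. Póczos, and A. Smola. Fast incremental method for nonconvex optimization. arXiv:1603.06159, 2016.

Z. Wang, K. Huang, K. H. Johansson, and S. Pu. On federated averaging with partial participation under a general variance condition. arXiv:2611.14239, 2026.

F. Zhu, R. W. Heath Jr., and A. Mitra. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304, 2026.

## A PRELIMINARIES FOR CONVERGENCE ANALYSIS

### A.1 NOTATION

Let $\mathcal F^t$ be the history before round $t$. For the analysis, let *every* client compute $y_i^{t,k}$ and $g_i^{t,k}$, and discard the results of inactive clients. Then $\mathcal S^t$ is independent of the history and these local runs taken together.

For random vectors indexed by rounds and clients, define
$$
[\![a_i^t]\!]^2:=\frac1{TN}\sum_{t=0}^{T-1}\sum_{i=1}^N\mathbb E\|a_i^t\|^2.
$$
The vectors need not depend on $i$, and any index $k$ is held fixed. This is an $L^2$ norm, so it obeys the triangle and Cauchy–Schwarz inequalities. Put
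$$
p:=\frac SN,\qquad q:=\frac{N-S}{S(N-1)},\qquad\gamma:=\alpha L,\qquad\lambda:=\alpha_{\rm in}KL,
$$
with $q:=0$ if $N=1$. Note that $q\le1/S$ and $q\le2(1-p)/S$. With $e_i^t:=u_i^t-\nabla f_i(x^t)$, define
$$
G:=[\![\nabla f(x^t)]\!],\qquad U:=[\![e_i^t]\!],\qquad Y:=L\max_{0\le k\le K}[\![y_i^{t,k}-x^t]\!],\qquad D:=[\![d^t]\!].
$$
The quantity $W:=Y+\sqrt\gamma D$ combines client and server movement. All these numbers are finite, since Assumptions 1 and 2 preserve finite second moments at each step.

### A.2 PRELIMINARY RESULTS

We use two elementary facts.

*Client sampling.* If $a_1,\dots,a_N$ are fixed vectors with sum zero, then $\frac1S\sum_{i\in\mathcal S^t}a_i$ has mean zero, and
$$
\mathbb E\Big\|\frac1S\sum_{i\in\mathcal S^t}a_i\Big\|^2=\frac qN\sum_i\|a_i\|^2.\tag{6}
$$
To check this, expand the square. An index is sampled with probability $p$, a pair with probability $p\frac{S-1}{N-1}$, and $\sum_{i\ne j}\langle a_i,a_j\rangle=-\sum_i\|a_i\|^2$.

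*Gradient noise.* Given $\mathcal F^t$ and $\mathcal S^t$, the noises $\zeta_i^{t,k}:=g_i^{t,k}-\nabla f_i(y_i^{t,k})$ are martingale differences, so they have mean zero and are pairwise orthogonal. Their second moments are at most $\sigma^2$ for $k<K$, and at most $\sigma^2/B$ for $k=K$.

Now let $b_i^{t,k}:=\nabla f_i(y_i^{t,k})-\nabla f_i(x^t)$, so that $[\![b_i^{t,k}]\!]\le Y$ by smoothness. Let $\bar e^t:=\frac1N\sum_ie_i^t=v^t-\nabla f(x^t)$. The local direction in (2) splits as
$$
d_i^{t,k}=\nabla f(x^t)+b_i^{t,k}+(\bar e^t-e_i^t)+\zeta_i^{t,k}.\tag{7}
$$
Average (7) over $i\in\mathcal S^t$ and $k<K$. Write $b^t$ for the average of the second term, and $n^t$ for that of the last two terms together. Then
$$
d^t=\nabla f(x^t)+b^t+n^t,\qquad[\![b^t]\!]\le Y,\qquad\mathbb E[n^t\mid\mathcal F^t]=0,\qquad[\![n^t]\!]\le\sqrt q\,U+\frac\sigma{\sqrt{SK}}.\tag{8}
$$
The bound on $b^t$ follows from Jensen's inequality and the independence of $\mathcal S^t$. The claims on $n^t$ follow from the two facts above.

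## B CONVERGENCE ANALYSIS FOR ALGORITHM 1

The next three lemmas bound $G$, $W$, and $U$ in terms of one another. They hold for all positive stepsizes.

**Lemma 1** (Descent). $\;G^2\le\dfrac{2R}{\alpha T}+W^2$.

*Proof.* Smoothness gives $f(x^{t+1})\le f(x^t)-\alpha\langle\nabla f(x^t),d^t\rangle+\frac{\alpha\gamma}2\|d^t\|^2$. Take expectations, average over $t$, and use (8) to obtain
$$
G^2\le\frac R{\alpha T}+GY+\frac\gamma2D^2.
$$
The claim follows from $GY\le(G^2+Y^2)/2$ and $Y^2+\gamma D^2\le W^2$. $\square$

**Lemma 2** (Movement). *With $\theta:=\lambda+\sqrt{\gamma q}$,*
$$
W\le(\lambda+\sqrt\gamma)(G+W)+\theta U+\big(\lambda+\sqrt{\gamma/S}\big)\frac\sigma{\sqrt K}.
$$

*Proof.* We have $y_i^{t,k}-x^t=-\alpha_{\rm in}\sum_{j<k}d_i^{t,j}$. Subtracting a mean does not increase a second moment, so $[\![\bar e^t-e_i^t]\!]\le U$. By orthogonality, $[\![\sum_{j<k}\zeta_i^{t,j}]\!]\le\sigma\sqrt K$ for $k\le K$. The triangle inequality, applied to (7) and to (8), therefore gives
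$$
Y\le\lambda\Big(G+Y+U+\frac\sigma{\sqrt K}\Big),\qquad D\le G+Y+\sqrt q\,U+\frac\sigma{\sqrt{SK}}.
$$
Insert these in $W=Y+\sqrt\gamma D$ and use $Y\le W$. $\square$

**Lemma 3** (Control error). $\;U\le\dfrac\sigma{\sqrt B}+\Big(1+\dfrac{4\gamma}p\Big)(G+W)$.

*Proof.* Let $z_i^t$ be the last server model that client $i$ received before round $t$, or $x^0$ if there is none. Put $c_i^t:=u_i^t-\nabla f_i(z_i^t)$ and $a_i^t:=x^t-z_i^t$. Both vanish at $t=0$. With $C:=[\![c_i^t]\!]$ and $A:=[\![a_i^t]\!]$, smoothness gives $U\le C+LA$.

Client $i$ is active with probability $p$, so
$$
\mathbb E\|c_i^{t+1}\|^2-\mathbb E\|c_i^t\|^2=p\,\mathbb E\|g_i^{t,K}-\nabla f_i(x^t)\|^2-p\,\mathbb E\|c_i^t\|^2.
$$
Average over $t$ and $i$. The left side telescopes to a nonnegative number, and hence
$$
C\le[\![g_i^{t,K}-\nabla f_i(x^t)]\!]\le Y+\sigma/\sqrt B.\tag{9}
$$

Next, let $I$ be the indicator of $i\in\mathcal S^t$, so that $a_i^{t+1}=(1-I)a_i^t-\alpha d^t$. When this is squared, the only term that couples $I$ with $d^t$ is $2\alpha I\langle a_i^t,d^t\rangle\le\frac I2\|a_i^t\|^2+2\alpha^2\|d^t\|^2$. Thus
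$$
\|a_i^{t+1}\|^2-\|a_i^t\|^2\le-\tfrac I2\|a_i^t\|^2-2\alpha\langle a_i^t,d^t\rangle+3\alpha^2\|d^t\|^2.
$$
Take expectations and telescope again. Since $a_i^t$ is $\mathcal F^t$-measurable, the part $n^t$ of $d^t$ drops out of the inner product, and (8) gives
$$
\tfrac p2A^2\le2\alpha(G+Y)A+3\alpha^2D^2.
$$
For nonnegative numbers, $A^2\le\beta A+\delta^2$ implies $A\le\beta+\delta$. With $r:=\gamma/p$, we get
$$
LA\le4r(G+Y)+\sqrt{6r}\,\sqrt\gamma D.
$$
Add (9) and use $\sqrt{6r}\le1+4r$. $\square$

**Proof of Theorem 1.** Substituting Lemma 3 into Lemma 2 gives $W\le\rho(G+W)+\nu$, where
$$
\rho:=\lambda+\sqrt\gamma+\theta\Big(1+\frac{4\gamma}p\Big),\qquad\nu:=\sigma\Big(\frac\lambda{\sqrt B}+\frac\lambda{\sqrt K}+\sqrt{\frac\gamma{SK}}+\sqrt{\frac{\gamma q}B}\Big).
$$
Since $B\le K_\star\le K$, condition (3) gives $\lambda\le\sqrt{\gamma/S}$, and so $\theta\le2\sqrt{\gamma/S}$. Also $q/B\le2/(SK_\star)$. Using (3) again,
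$$
\rho\le4\sqrt\gamma+8\Big(\frac{\gamma N^{2/3}}S\Big)^{3/2}\le\frac4{150^{1/2}}+\frac8{150^{3/2}}<\frac13,\qquad\nu\le(3+\sqrt2)\,\sigma\sqrt{\frac\gamma{SK_\star}}.
$$
Therefore $W\le(G+3\nu)/2$, and $W^2\le(G^2+9\nu^2)/2$. Lemma 1 now yields
$$
G^2\le\frac{4R}{\alpha T}+9\nu^2.
$$
This proves (4), because $9(3+\sqrt2)^2<180$. For (5), insert the stated $\alpha$ and bound the reciprocal of a minimum by the sum of the reciprocals. $\square$

**Remark 1** (SCAFFOLD). The value stored by an active client enters the proof only through (9). SCAFFOLD, in its standard Option II, stores $\frac1K\sum_{k<K}g_i^{t,k}$. This differs from $\nabla f_i(x^t)$ by $\frac1K\sum_{k<K}(b_i^{t,k}+\zeta_i^{t,k})$, whose norm $[\![\cdot]\!]$ is at most $Y+\sigma/\sqrt K$. Hence, with the same initialization, Theorem 1 holds for SCAFFOLD with $B=K_\star=K$.

## C LOWER BOUND FOR ALGORITHM 1

**Proof of Theorem 2.** Put $m_t:=\mathbb E[(x^t)^2]$, so that $G^2=\frac1T\sum_{t<T}m_t$. In this example the local update (2) reads
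$$
y_i^{t,k+1}-x^t=(1-\alpha_{\rm in})(y_i^{t,k}-x^t)-\alpha_{\rm in}(x^t+v^t-u_i^t+\xi_i^{t,k}).
$$
With $w_k:=\alpha_{\rm out}\alpha_{\rm in}(1-\alpha_{\rm in})^{K-1-k}$ and $h:=\sum_{k<K}w_k$, it follows that
$$
x^{t+1}=(1-h)x^t+\frac hS\sum_{i\in\mathcal S^t}(u_i^t-v^t)-\frac1S\sum_{i\in\mathcal S^t}\sum_{k<K}w_k\xi_i^{t,k}.
$$
The three terms are orthogonal in $L^2$. By (6) and the identity $\frac1N\sum_i(u_i^t-v^t)^2=\frac1{2N^2}\sum_{i\ne j}(u_i^t-u_j^t)^2$,
$$
m_{t+1}=(1-h)^2m_t+\frac{h^2q}{2N^2}\sum_{i\ne j}\mathbb E(u_i^t-u_j^t)^2+\frac1S\sum_{k<K}w_k^2.\tag{10}
$$
The last term is at least $h^2/(SK)$ by Cauchy–Schwarz.

For the middle term, fix $i\ne j$ and $t\ge1/p$. With probability at least $1-(1-p)^t\ge1/2$, at least one of the two clients was active before round $t$. Condition on any sequence of client sets for which this happens. By symmetry, suppose that $i$ was active at least as recently as $j$. The noise in the last gradient stored by $i$ has mean zero and variance $1/B$. It is independent of the pair consisting of its evaluation point and $u_j^t$, so the conditional second moment of $u_i^t-u_j^t$ is at least $1/B$. Thus $\mathbb E(u_i^t-u_j^t)^2\ge1/(2B)$, and the middle term of (10) is at least $h^2(1-p)/(4SB)$.

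With $s:=1/(4SK_\star)$, we conclude that
$$
m_{t+1}\ge(1-2h)m_t+h^2s\,\mathbf 1_{\{t\ge1/p\}}.\tag{11}
$$
If $h\le0$, then $m_t\ge m_0=1$ for all $t$, and the theorem follows. Suppose $h>0$. The interval $[T/2,T)$ contains at least $T/3$ integers, so one of them, $\tau$, has $m_\tau\le3G^2$. Since $T\ge8/p$, we have $\tau-\lceil1/p\rceil\ge T/4$. Summing (11) over $t<\tau$ gives
$$
(3+2hT)G^2\ge1+\frac{h^2sT}4\ge\max\{1,h\sqrt{sT}\}\ge\sqrt{\frac sT}\,\max\{1,hT\}.
$$
Finally, $3+2hT\le5\max\{1,hT\}$, so $G^2\ge\frac15\sqrt{s/T}=1/(10\sqrt{SK_\star T})$. $\square$

## D AN EXAMPLE CONCERNING THE LOCAL STEPSIZE

We show that the factor $1/S$ in the second condition of (3) cannot be dropped, even when $S=N$ or $B=K$.

In one dimension, let every client have $f_i'(x)=\phi(x):=(3x+|x|)/4$, with additive gradient noise uniform on $\{-1,1\}$. Then $L=\sigma=1$. Take $K=2$, $x^0=-1$, $\alpha_{\rm in}\le1$, and $T\ge2$. We claim that $G\ge\alpha_{\rm in}/32$.

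The fresh noise gives $\mathbb E|y_i^{t,1}|\ge\alpha_{\rm in}$. Moreover,
$$
\frac1N\sum_i\mathbb E[y_i^{t,1}]=\mathbb E[x^t-\alpha_{\rm in}\phi(x^t)]\ge-\mathbb E|x^t|.
$$
By (8), it follows that
$$
\mathbb E[d^t]=\frac12\mathbb E[\phi(x^t)]+\frac1{2N}\sum_i\mathbb E[\phi(y_i^{t,1})]\ge\frac{\alpha_{\rm in}}8-\mathbb E|x^t|.
$$
Since $|x|\le2|\phi(x)|$, we have $\sum_{t<T}\mathbb E|x^t|\le2TG$. Choose an integer $\tau\in[T/2,T)$ with $\mathbb E|x^\tau|\le6G$. Then
$$
6G-1\ge x^0-\mathbb E[x^\tau]=\alpha\sum_{t<\tau}\mathbb E[d^t]\ge\alpha T\Big(\frac{\alpha_{\rm in}}{16}-2G\Big).
$$
If $G<\alpha_{\rm in}/32$, the left side is negative and the right side is positive. This proves the claim.

Consequently, the choice $144(\alpha_{\rm in}KL)^2=\alpha$, which the ISCA paper allows, forces $G^2\gtrsim\alpha$ for every $S$ and every $T\ge2$. In contrast, the right side of (4) tends to $\mathcal O(\alpha/S)$ as $T\to\infty$.
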